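# Upper and Lower Work Bounds for Integral Transforms with Asymptotically Smooth Kernels on Arbitrary Simplicial Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms for integral transforms exploit the smoothness of the kernel, but their work estimates also involve the grid. The present work examines what smoothness alone can achieve. We consider a weakly singular kernel with analytic derivative bounds, and a piecewise polynomial density of fixed degree on $N$ non-overlapping simplices of arbitrary shape in a cube of dimension $d\ge2$. The transform can be evaluated at $N$ points with accuracy $\epsilon$ in $N^{2-2/d}\log^{O(1)}(N/\epsilon)$ exact operations. In the plane this is almost linear.

For $d\ge3$ and the Newton kernel, the exponent is optimal among schemes with expansions of polylogarithmic length in which each cell reaches each point along at most one route. This class includes multipole and hierarchical matrix schemes, and the cells may first be subdivided arbitrarily. For $d=3$, the lower bound $cN^{4/3}$ holds for expansions of any length. The lower bounds are attained on conforming triangulations, with $\epsilon$ a large, fixed negative power of $N$. For general algorithms, a smaller exponent would carry over to Hopcroft's incidence problem with integer data.

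## 1. Introduction

Computations in potential theory and contact mechanics often require the values of a transform

$$
Gu(x)=\int_\Omega G(x,y)\,u(y)\,dy,\qquad x\in\Omega\subset\mathbb R^d, \tag{1}
$$

where $G$ is singular at $y=x$ and increasingly smooth away from it. With $N$ cells and $N$ evaluation points, direct summation involves $N^2$ terms. Multilevel multi-integration [2], multipole expansions [4] and hierarchical matrices [5] make the work almost linear on suitable grids.

Brandt and Venner [3] proposed an algorithm designed to depend only on the smoothness of the continuum kernel. Van Brummelen and Venner [1] found that a new difficulty appears in several dimensions. The corrections to their softened kernel are nonlocal, and cost $O(N^{2-1/d})$ operations if summed directly. On uniform grids they removed this cost by recursion over the coordinate directions. This raises the question whether the cost can be removed on *every* grid, and, if not, how much of it remains.

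Existing results for elongated cells use additional structure. The compression estimates in [6] concern tensor-product wavelets. The planar algorithm in [7] tolerates degenerate triangles, for smooth densities and quasi-uniform discretizations. For general kernels on arbitrary simplicial grids, we know of no published subquadratic estimate with polylogarithmic dependence on the accuracy, and of no polynomially superlinear lower bound.

In the present work it is shown that $N^{2-2/d}$ operations suffice on every simplicial grid, up to powers of $\log(N/\epsilon)$, for kernels satisfying (2) below (Theorem 1). For $d\ge3$, the Newton kernel and polynomially small $\epsilon$, a matching lower bound is proved for *single-route* schemes, even if the cells may be subdivided (Theorem 2). For $d\ge4$, the match requires expansions of polylogarithmic length. The algorithm of [1] is not single-route, because it splits a matrix entry into a softened part and corrections. For such algorithms we obtain only a reduction from Hopcroft's problem (Theorem 3).

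The closest predecessor of the upper bound is the work of Moroz and Aronov [8]. They integrate a product of planar piecewise linear functions by combining a vertex formula with a decomposition into complete bipartite graphs. We also use a vertex formula of Lawrence's type [10], the ordering of non-crossing objects as in [9], and multilevel range searching [11, 12]. The lower bound uses the incidence configurations of Elekes [15] and Chazelle [14], a fractional moment estimate in the spirit of [18], and a path count adapted from the theory of Boolean sums [16]. Its main new step, Lemma 4, converts incidences into numerical rank, simultaneously for all subdivisions of the grid. For other reductions from Hopcroft's problem, see [19].

## 2. Discretization

Let $\Omega=[-1,1]^d$, $d\ge2$. A *grid* is a family of $d$-simplices in $\Omega$, called cells, with disjoint interiors. The density $u$ is a polynomial of degree less than $s$ on each cell, and zero elsewhere. There are at most $N$ cells and at most $N$ evaluation points $x_i\in\Omega$.

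It is assumed that, for some $0\le\sigma<d$ and $C_0\geq1$,

$$
|\partial_{y_k}^pG(x,y)|\le C_0^{p+1}\,p!\,|y-x|^{-\sigma-p} \tag{2}
$$

for all $p\ge0$, all $k$, $x\in\Omega$ and $0<|y-x|_\infty\le2$. This includes $\log|y-x|$ and the kernel $|y-x|^{-1}$ of [1].

Arithmetic operations, square roots, comparisons and kernel evaluations are exact and have unit cost. The constants $c,C$, and those implied by $O(\cdot)$, depend only on $d,s,\sigma,C_0$. We take $0<\epsilon\le1/2$ and write $L=\log_2(2/\epsilon)$.

First, the kernel is replaced by a piecewise polynomial in $y$. It is set to zero for $|y-x|_\infty\le2^{-l}$. The remaining range of $y-x$ consists of $l+1$ dyadic shells. Each shell is divided into $O(1)$ cubes $B$ with side at most $\operatorname{dist}(0,B)/C_0$. On $x+B$, we interpolate $G(x,\cdot)$ at $p^d$ tensor Chebyshev points. By (2), the error there is at most $Cp^{d-1}4^{-p}\operatorname{dist}(0,B)^{-\sigma}$. Hence, with $l,p=O(L)$, the resulting kernel satisfies

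$$
\int_\Omega|G(x,y)-\tilde G(x,y)|\,dy\le C2^{-l(d-\sigma)}+Cp^{d-1}4^{-p}\le\epsilon . \tag{3}
$$

Let $\mathcal C$ be the set of the $O(L)$ corners of the cubes $B$. Almost everywhere, the indicator of a cube is a signed sum of indicators of orthants. Therefore, for every cell $T$,

$$
\int_T\tilde G(x,y)\,y^\beta dy=\sum_{t\in\mathcal C}\sum_{|\alpha|\le dp}g_{t\alpha}(x)\int_{T\cap\{y\le x+t\}}y^{\alpha+\beta}dy, \tag{4}
$$

where the inequality is componentwise. The coefficients $g_{t\alpha}(x)$ are independent of $T$ and are computed in $L^{O(1)}$ operations per point.

The polytope $T\cap\{y\le z\}$ is defined by $d+1$ facet constraints and $d$ orthant constraints $y_k\le z_k$. A *basis* $b$ is a set of $d$ constraints with independent normals. Their hyperplanes meet at a point $v_b(z)$, which is affine in $z$. The basis is *feasible* if $v_b(z)$ satisfies the other constraints.

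The slack of each other constraint at $v_b(z)$ is an affine function of $z$, and is not identically zero. Otherwise, a linear dependence among the normals would hold for the right-hand sides for all $z$. It could then involve only facets of $T$, so all $d+1$ facet hyperplanes would be concurrent. We call $z$ *generic* if no slack vanishes.

**Lemma 1.** *For each polynomial $f$ there are polynomials $f_b$, of degree at most $\deg f+d$ and independent of $z$, such that for generic $z$,*

$$
\int_{T\cap\{y\le z\}}f\,dy=\sum_{b\ \mathrm{feasible}}f_b(v_b(z)). \tag{5}
$$

*They can be computed in $(2+\deg f)^{O(1)}$ operations.*

*Proof.* The polytope is simple or empty. For a face $E$ of positive dimension, choose a unit vector $e$ parallel to $E$, depending only on the constraints that define $E$. Let $I_eg$ denote a fixed polynomial antiderivative of $g$ along $e$. The divergence theorem gives

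$$
\int_Eg=\sum_{E'}(e\cdot\nu_{E'})\int_{E'}I_eg,
$$

where $E'$ runs over the facets of $E$, with outward normals $\nu_{E'}$ within $E$. These normals depend only on the constraints involved, and not on $z$. After $d$ steps, the vertex $v_b(z)$ carries one term for each ordering of $b$. Their sum is $f_b$. ∎

Ties are resolved by taking all signs at $z+(\eta,\eta^2,\dots,\eta^d)$ for sufficiently small $\eta>0$. Thus, if an affine function vanishes at $z$, it is given the sign of its first nonzero partial derivative. By continuity, (5) then holds for every $z$. This convention applies to all geometric tests through Section 3.

Let $\pi_k$ delete the $k$-th coordinate. A facet $F$ that is not parallel to the $k$-axis is the graph of an affine function $\ell_{F,k}$ over $\pi_kF$. There are three kinds of bases.

1. If $b$ has at most $d-2$ orthant constraints, each slack is independent of at least one coordinate of $z$.
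2. If $b$ consists of $F$ and all orthant constraints but the $k$-th, it is feasible precisely when $\pi_kz\in\pi_kF$ and $z_k>\ell_{F,k}(\pi_kz)$.
3. The remaining basis is feasible precisely when $z\in T$. This happens when exactly one basis of the second kind with $k=d$ is feasible.

The sign of an affine function that is independent of some coordinate will be called a *flat test*. The condition $\pi_kz\in\pi_kF$ amounts to $d$ flat tests. Summarizing, the feasible bases are determined by $O(1)$ flat tests and by the *facet tests* $\operatorname{sign}(z_k-\ell_{F,k}(\pi_kz))$. A facet test is needed only if $\pi_kz\in\pi_kF$.

## 3. Fast evaluation on arbitrary grids

The flat tests play the part of the nonlocal corrections in [1]. They will be treated as a problem in dimension $d-1$. The facet tests involve all $d$ coordinates, but become one-dimensional because the cells do not overlap.

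A *block* is a product of two nonempty index sets. A block of size $m\times n$ is given the *weight*

$$
\Psi(m,n)=(mn)^{1-1/d}+m+n .
$$

The following consequence of hierarchical cuttings is derived in Appendix A.

**Lemma 2.** *The pairs formed by $m$ points and $n$ affine functions on $\mathbb R^{d-1}$ can be partitioned into blocks on which the sign ($+$, $0$ or $-$) is constant. The total weight and the work of construction are $O(\Psi(m,n)\log(m+n))$.*

Our convention for ties only requires a block of sign $0$ to be split in two, according to its functions.

Fix a cell. Its tests are required at $z=x+t$ for every $t\in\mathcal C$. For one nonconstant test function $h$, the zero sets of the functions $x\mapsto h(x+t)$ are parallel. They divide space into $O(L)$ slabs. Each slab is specified by at most two signs, and these determine all the others.

Intersect one slab for each flat test, in all possible ways. On each intersection, the set of $t$ with $\pi_k(x+t)\in\pi_kF$ is fixed. Using only these $t$, form the slabs for the facet test of $(F,k)$, and intersect again. This partitions space into $L^{O(1)}$ *regions*, some possibly empty, with the following properties.

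* (*i*) For each $t$, the feasible bases at $x+t$ are known and are the same throughout the region.
* (*ii*) The region is specified by $O(1)$ signs. Each is a flat test independent of $x_k$, labelled $k$, or a facet test at $x+t$ in direction $k$, labelled $(t,k)$.
* (*iii*) For each such facet test, the flat tests of the region imply $\pi_k(x+t)\in\operatorname{int}\pi_kF$.

The list of labels, with the flat tests first, is the *type* of the region. There are $L^{O(1)}$ types.

Consider all regions of one type, from all cells. Start with the block formed by all evaluation points and all these regions. The tests are imposed one at a time: each current block is partitioned, and the parts with the wrong sign are discarded. For a flat test with label $k$, Lemma 2 applies to the points $\pi_kx_i$.

For a facet test with label $(t,k)$, let $U$ be the intersection of the sets $\operatorname{int}\pi_kF$, over the facets tested in the current block. It is open and convex. By (*iii*), it contains $\pi_k(x_i+t)$ for every point in the block.

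Suppose that $\ell_{F,k}-\ell_{F',k}$ vanished somewhere in $U$, but not identically. Then the relative interiors of $F$ and $F'$ would meet transversally. This is impossible for facets of one simplex. It is also impossible for different cells, which would locally be half-spaces with different boundary hyperplanes, and would overlap. Hence the functions $\ell_{F,k}$ are totally ordered on $U$.

Sort these functions at one point of the block. By binary search, find the number $\nu_i$ of them that lie below $x_i+t$. The test for the function in position $\mu$ is then the sign of $\nu_i-\mu+\frac12$. This is affine in the single variable $\nu_i$, so Lemma 2 applies again.

Each test multiplies the total weight by $O(\log(NL))$, and there are $O(1)$ tests. Summing over the types, the weight and the work are bounded by

$$
L^{O(1)}\,\Psi(N,NL^{O(1)})\log^{O(1)}(NL)=N^{2-2/d}\log^{O(1)}(N/\epsilon).
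$$

The regions of each cell partition space. Consequently, every pair of a point and a cell occurs in exactly one final block. On that block, by (*i*) and (5), the integrals on the right of (4) are polynomials in $x$ of degree $O(L)$, with coefficients independent of the point. All columns of the block are therefore known combinations of the $O(L^{2d+1})$ functions $g_{t\alpha}(x)x^\nu$, with $|\nu|=O(L)$. Together with (3), this proves the following result.

**Theorem 1.** *Under the assumptions of Section 2, the pairs of points and cells can be partitioned into blocks $I\times J$ such that*

$$
\sum(|I|+|J|)\le N^{2-2/d}\log^{O(1)}(N/\epsilon),
$$

*and the matrix of $\tilde G$ has rank $O(L^{2d+1})$ on each block. The partition, the factorized blocks, and values of all $Gu(x_i)$ with error at most $\epsilon\|u\|_\infty$ can be computed in $N^{2-2/d}\log^{O(1)}(N/\epsilon)$ operations. The constants are independent of the grid and of the points.*

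## 4. Laminated grids

From here on, $d\ge3$, $G(x,y)=|y-x|^{2-d}$, and $u$ is piecewise constant. The difficult grids resemble a laminate with one fibre in each layer. The fibres are disjoint, but their projections cross freely.

Write $y=(\bar y,y_d)$ and $\bar y=(\xi,\zeta)\in\mathbb R^{d-2}\times\mathbb R$. A *configuration* consists of $n$ points $\bar x_i\in[-\frac14,\frac14]^{d-1}$ and $n$ *strips*

$$
\Delta_j=\{\bar y:\ |\xi|_\infty\le\tfrac12,\ |h_j(\bar y)|\le\delta\},\qquad h_j(\bar y)=\zeta-a_j\cdot\xi-b_j,
$$

with $|(a_j,b_j)|_\infty\le1/(8d)$ and $0<\delta\le1/8$. A pair $(i,j)$ with $\bar x_i\in\Delta_j$ is an *incidence*.

For small $\tau>0$, divide $\Omega$ into boxes by the planes $y_d=j\tau^2/n$, $0\le j\le n$. The $j$-th *fibre* is

$$
\Delta_j\times\big[(j-\tfrac23)\tau^2/n,\ (j-\tfrac13)\tau^2/n\big].
$$

It has thickness $\theta=\tau^2/(3n)$ and lies in the interior of its box.

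Number all fibre vertices first, and then all box corners. In each box, form the placing triangulation in this order [17]. Equivalently, lift the points to sufficiently rapidly increasing heights and project the lower convex hull. The fibre is a union of cells, because its vertices come first. Adjacent boxes match, because the triangulation of their common face depends only on the heights of its corners. This gives a conforming triangulation of $\Omega$ with between $n$ and $Cn$ cells, in $O(n)$ operations.

For a convex body $P\subset[-1,1]^{d-1}\times[0,\tau^2]$, let $S_P=\pi_dP$ be its *shadow*. Let $\phi_P(\bar y)$ be the length of its vertical section, and put $\theta_P=\max\phi_P$. Its potential just below the laminate is denoted by

$$
A_P(\bar x,w)=\int_PG\big((\bar x,-\tau(1+w)),y\big)\,dy,\qquad 0\le w\le1 .
$$

**Lemma 3.** *Let $0<\tau\le\rho\le1$, $\bar x\in[-1,1]^{d-1}$ and $\operatorname{dist}(\bar x,\partial S_P)\ge\rho$. Then $0<A_P\le C\theta_P$ and*

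$$
A_P(\bar x,w)=A_P(\bar x,0)-\omega\tau w\Big(\phi_P(\bar x)+O\big(\theta_P\sqrt{\tau/\rho}\,\big)\Big), \tag{6}
$$

*where $\omega=(d-2)|S^{d-1}|/2$. If moreover $\bar x\in S_P$, then $\phi_P(\bar x)\ge c\rho\theta_P$ and $A_P\ge c\rho^2\theta_P$.*

*Proof.* The upper bound holds because $|\bar y|^{2-d}$ is locally integrable in $\mathbb R^{d-1}$. Let

$$
\Pi_z(\bar y)=\frac{2}{|S^{d-1}|}\frac{z}{(|\bar y|^2+z^2)^{d/2}}
$$

be the Poisson kernel, which has integral one. Put $z=\tau(1+w)$. Since $0\le y_d/z\le\tau$ on $P$,

$$
-\partial_wA_P=\omega\tau\int_P\Pi_{z+y_d}(\bar y-\bar x)\,dy=\omega\tau(1+O(\tau))\int\Pi_z(\bar y-\bar x)\phi_P(\bar y)\,d\bar y .
$$

On the open ball of radius $\rho$ about $\bar x$, the function $\phi_P$ is concave or zero. Hence, for all $\bar y$,

$$
|\phi_P(\bar y)-\phi_P(\bar x)|\le\theta_P\min(1,|\bar y-\bar x|/\rho)\le\theta_P\sqrt{|\bar y-\bar x|/\rho}.
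$$

Since $\int\Pi_z|\bar y|^{1/2}d\bar y=C\sqrt z$, integration in $w$ gives (6).

If $\bar x\in S_P$, it is a convex combination of a maximizer of $\phi_P$, with weight at least $c\rho$, and another point of $S_P$. Thus $\phi_P(\bar x)\ge c\rho\theta_P$. On the ball of radius $\rho/2$ we have $\phi_P\ge\phi_P(\bar x)/2$. The part of $P$ above this ball has volume at least $c\rho^d\theta_P$, and there $G\ge c\rho^{2-d}$. ∎

By (6), a small vertical displacement of a point mainly affects the cells directly above it. Random displacements will now be used to force large ranks. Put

$$
\rho=n^{-3},\qquad\tau=\rho^{32},\qquad\epsilon_0=\tau^5=n^{-480}. \tag{7}
$$

A simplex $P\subset[-1,1]^{d-1}\times[0,\tau^2]$ is *thick* if $\theta_P\ge\tau^3$. A *staircase* of length $r$ and width $K$ consists of thick simplices $P_1,\dots,P_r$ and sets $R_1,\dots,R_r$ of $K$ configuration points each, such that:

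* all these points have distance at least $\rho$ from all $\partial S_{P_b}$;
* the points of $R_a$ lie in $S_{P_a}$, and outside $S_{P_b}$ for every $b<a$.

In particular, the sets $R_a$ are disjoint, and $r\le n$.

**Lemma 4.** *There is a width $K=K(d)$ with the following property. For every configuration with $n$ sufficiently large, there exist $w_1,\dots,w_n\in[0,1]$ such that, for every staircase, every matrix within $2\epsilon_0$ entrywise of the $Kr\times r$ matrix $(A_{P_b}(\bar x_i,w_i))$ has rank greater than $r/4$.*

*Proof.* Take the $w_i$ independent and uniform. Fix a staircase and one point $\bar x_{i_a}$ from each $R_a$. Define

$$
B_{ab}=-\frac{A_{P_b}(\bar x_{i_a},0)}{\omega\tau\theta_{P_b}}+w_{i_a}\frac{\phi_{P_b}(\bar x_{i_a})}{\theta_{P_b}} .
$$

The determinant of $B$ is affine in each $w_{i_a}$. The coefficient of their product is the determinant of a triangular matrix, and is at least $(c\rho)^r$ by Lemma 3. Applying the inequality $\int_0^1|\alpha w+\beta|^{-1/2}dw\le3|\alpha|^{-1/2}$ to each variable in turn gives

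$$
\mathbb E|\det B|^{-1/2}\le3^r(c\rho)^{-r/2}.
$$

By Markov's inequality, $|\det B|\le\rho^{3r}$ has probability at most $(C\rho)^r\le n^{-2r}$. The staircase supplies $K$ disjoint selections of points, and their determinants are independent. The probability that all $K$ are this small is at most $n^{-2Kr}$.

Next, classify simplices by rounding their vertices to a lattice of spacing $\epsilon_0^d$. There are at most $n^{C_1}$ classes, for an integer $C_1=C_1(d)$. Two simplices in one class have a symmetric difference of volume $O(\epsilon_0^d)$. The potential of a set of volume $V$ is $O(V^{2/d})$, so their potentials differ everywhere by $O(\epsilon_0^2)\le\epsilon_0$.

For each list of classes and sets $R_a$ that is realized by a staircase, fix one representative staircase, independently of the $w_i$. There are at most $n^{(C_1+K)r}$ representatives of length $r$. Take $K=C_1+1$. Since $\sum_{r\ge1}n^{-r}<1$, the $w_i$ can be chosen so that every representative has a selection with $|\det B|>\rho^{3r}$.

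Suppose now that a matrix as in the statement has rank $k\le r/4$. It is within $3\epsilon_0$ of the matrix of the representative. Restrict it to the selected rows and divide column $b$ by $-\omega\tau\theta_{P_b}$, where $P_b$ belongs to the representative. By (6) and $\theta_{P_b}\ge\tau^3$, the result differs entrywise from $B$ by $O(\sqrt{\tau/\rho})$.

Thus at least $r-k$ singular values of $B$ are at most $Cn\sqrt{\tau/\rho}$. All of them are at most $Cn/\tau$. It follows that

$$
|\det B|\le(Cn)^r\tau^{-k}(\tau/\rho)^{(r-k)/2}\le\big(Cn\rho^{-1/2}\tau^{1/8}\big)^r=\big(Cn^{-1/2}\rho^3\big)^r,
$$

which is a contradiction for large $n$. ∎

The evaluation points are $x_i=(\bar x_i,-\tau(1+w_i))$. Move them into general position by so little that the potential of every subset of $\Omega$ changes by at most $\epsilon_0$. Insert them successively as vertices, each time splitting the containing cell into $d+1$ cells. The fibres are unaffected, and the conforming triangulation has $n\le N\le Cn$ cells.

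Two configurations are used. They are constructed in Appendix B.

**Lemma 5.** *For arbitrarily large $n$, there are configurations of each of the following kinds:*

* (*a*) *There are at least $cn^{4/3}$ incidences, and two different strips share at most one configuration point.*
* (*b*) *There are at least $cn^{2-2/d}$ incidences, and any $m$ points and $m$ strips have at most $Cm^{2-2/d}\log^3n$ incidences.*

*In both, every point has distance at least $\rho=n^{-3}$ from every $\partial\Delta_j$, and no hyperplane of $\mathbb R^{d-1}$ has more than $3d$ of the points within distance $\rho$.*

## 5. Minimal work

A *scheme* is a finite directed acyclic graph in which node $v$ holds a vector of length $k_v\ge1$. Each cell has a scalar input node without incoming arcs. Each evaluation point has a separate scalar output node without outgoing arcs. An arc $v\to v'$ carries an arbitrary $k_{v'}\times k_v$ matrix, and each non-input node sums the products that it receives. The scheme thus applies a matrix $\tilde A$ to the cell values.

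The *order* of the scheme is $k=\max k_v$, and its *work* is

$$
W=\#\{\text{cells}\}+\sum_{v\to v'}k_vk_{v'} .
$$

No cost is charged for constructing the graph or its matrices.

The scheme is *single-route* if there is at most one path from each input to each output. This covers every partition into dense or factorized blocks, including that of Theorem 1. It also covers $\mathcal H^2$-matrices and multipole methods based on clusters of cells. There the unique path ascends one cluster tree, crosses at one interaction, and descends the other tree.

**Theorem 2.** *Let $d\ge3$ and $G(x,y)=|y-x|^{2-d}$. There are two families of conforming triangulations of $\Omega$, with arbitrarily large numbers $N$ of cells, with the following property. Subdivide the cells into simplices in any way. Consider a single-route scheme that reproduces the potential of each new cell, at each original vertex, with error at most $N^{-480}$. Then:*

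* (*a*) *on the first family, $W\ge cN^{4/3}$, whatever the order;*
* (*b*) *on the second family, $W\ge cN^{2-2/d}\,k^{-d}(\log N)^{-3d}$, where $k$ is the order.*

*Proof.* Use the grids of Section 4 with the two configurations of Lemma 5. Let $E$ be the number of incidences and $N'$ the number of new cells. Since $W\ge N'$, we may assume that $N'\le n^2$. The new cells inside the fibres are called *pieces*, and are ordered arbitrarily. The entry $\tilde A_{iP}$ is within $2\epsilon_0$ of $A_P(\bar x_i,w_i)$.

*Assignment of incidences.* Discard $(i,j)$ if $\bar x_i$ is within $\rho$ of $\partial S_P$ for some piece $P$ of fibre $j$. Each shadow has $O(1)$ facets, so by Lemma 5 at most $CN'$ incidences are discarded.

For a remaining incidence, the vertical section of the fibre above $\bar x_i$ has length $\theta$ and is covered by at most $n^2$ pieces. One of them is thick, because $\theta/n^2\ge\tau^3$. Assign the incidence to the *first* thick piece $P$ of that fibre whose shadow contains $\bar x_i$. Lemma 3 gives $A_P\ge c\rho^2\tau^3>2\epsilon_0$. Hence $\tilde A_{iP}\ne0$, and the scheme contains a path from $P$ to $x_i$.

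*Restriction at a node.* Let $J_v$ be the set of pieces from which $v$ is reachable, and $I_v$ the set of configuration points whose outputs are reachable from $v$. Paths of length zero are included. Every path from $J_v$ to $I_v$ passes through $v$, by uniqueness. The corresponding submatrix of $\tilde A$ therefore has rank at most $k_v$. By Lemma 4, $J_v$ and $I_v$ contain no staircase of length $r=4k_v$.

Consequently, the following situation is impossible:

> $(*)$ There are $r$ pieces in $J_v$, each with $K$ assigned points in $I_v$ that lie outside the strips of all the other fibres represented among these pieces.

Indeed, these would form a staircase in the chosen order. Within a fibre, this follows from the discarding and the assignment to the first thick piece. Between different fibres, it follows from the separation in Lemma 5.

Call a piece in $J_v$ *heavy at $v$* if more than $M_v$ of its assigned points lie in $I_v$. We choose $M_v$ so as to obtain a bound $H_v$ for the number of heavy pieces.

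In case (*a*), take $M_v=r+K$. Among $r$ heavy pieces, each has at most $r-1$ assigned points in the strips of the other fibres. This would give $(*)$, so we may take $H_v=r$.

In case (*b*), take $M_v=M=\lceil C_2(r\log^3n)^{d/2}\rceil\ge2K$, with $C_2$ large. We claim that $H_v=2r^2M$ will do. Suppose that there are more heavy pieces. No $r$ of them lie in one fibre, as this would give $(*)$. Hence $2rM$ of them lie in distinct fibres.

For each of these, fix $M$ assigned points in $I_v$. Draw an arrow from $P$ to $P'\ne P$ if the strip of $P'$ contains at least $M/(2r)$ of the points fixed for $P$. If $P$ had $M$ outgoing arrows, Lemma 5 would give

$$
M^2/(2r)\le CM^{2-2/d}\log^3n,
$$

contrary to the choice of $M$. Every subgraph of the underlying undirected graph thus has a vertex of degree less than $2M$. The graph is therefore $2M$-colourable, and contains $r$ pieces without arrows between them. Each of these keeps at least $M/2\ge K$ points outside the other strips. This is $(*)$, and the claim follows.

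*Counting.* In addition, declare each piece heavy at its own input node, where it is the only piece. No piece is heavy at an output node. The path of each assigned incidence therefore contains an arc $v\to v'$ such that its piece is heavy at $v$ but not at $v'$. For a given arc there are at most $H_v$ such pieces, each with at most $M_{v'}$ assigned points in $I_{v'}$. Thus

$$
E\le CN'+\sum_{v\to v'}H_vM_{v'} .
$$

In case (*a*), $H_vM_{v'}\le Ck_vk_{v'}$, so $E\le CW$. In case (*b*),

$$
H_vM_{v'}\le Ck_v^{2+d/2}k_{v'}^{d/2}\log^{3d}n\le Ck^d(\log n)^{3d}\,k_vk_{v'},
$$

so $E\le Ck^d(\log n)^{3d}W$. Lemma 5 and $n\le N\le Cn$ complete the proof. ∎

The laminated grids also give information about algorithms of any form.

**Theorem 3.** *Let $d\ge3$ and $\alpha\ge1$. Suppose that the Newton potential of a piecewise constant $u$, on any conforming triangulation of $\Omega$ with at most $N$ cells, can be evaluated at $N$ points with error $\epsilon\|u\|_\infty$ in $N^\alpha\log^{O(1)}(N/\epsilon)$ operations. Then the incidences between $n$ points and $n$ hyperplanes in $\mathbb R^{d-1}$, with integer data bounded by $U$, can be counted in $n^\alpha\log^{O(1)}(nU)$ operations.*

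*Proof.* Divide the hyperplanes into $d-1$ groups according to a coordinate with nonzero coefficient, and treat each group separately. We may assume that this coordinate is the last. Divide it by $32dU^2$, and divide the other coordinates by $4U$. This gives a configuration in which $h_j(\bar x_i)$ is either zero or at least $1/(32dU^3)$ in modulus.

Take $\delta=1/(64dU^3)$, $\rho=\delta/2$ and $\tau=c\rho/n^2$. Build the laminated grid, and let $u$ be the indicator of the union of the fibres. Applying (6) to each fibre gives

$$
\frac{Gu(\bar x_i,-\tau)-Gu(\bar x_i,-2\tau)}{\omega\tau\theta}=\#\{j:h_j(\bar x_i)=0\}+O\big(n\sqrt{\tau/\rho}\,\big).
$$

For small $c$, the last term is less than $1/4$ in modulus. Evaluation with $\epsilon=\omega\tau\theta/10$ therefore determines each count, and $\log(1/\epsilon)=O(\log(nU))$. ∎

To our knowledge, the best published exponent for this counting problem is $2-2/d$; see [13].

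## 6. Conclusion

This work examined whether the smoothness of a weakly singular kernel suffices for fast evaluation on every simplicial grid. In two dimensions it does, up to logarithmic factors. In three dimensions, the worst-case work of single-route schemes for the Newton kernel is $N^{4/3}$, up to logarithmic factors, at sufficiently small polynomial tolerances. Neither longer expansions nor subdivision of the cells lowers this exponent. In higher dimensions the corresponding exponent is $2-2/d$, for schemes of polylogarithmic order.

The results are asymptotic. The logarithmic powers in Theorem 1 and the accuracy exponent in Theorem 2 are large and were not optimized, and rounding errors were not analysed. It remains open whether the restriction on the order can be removed for $d\ge4$, and whether cancellation between different routes can lower the exponent.

## Appendix A

To prove Lemma 2, put $D=d-1$, $\gamma=D/(D+1)$ and $\Lambda=\log(m+n)$.

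For $D=1$, sort the points and place them in a balanced binary tree. Each function has constant sign on at most three intervals, and these are unions of $O(\Lambda)$ subtrees. Grouping the functions by subtree and sign gives total weight and work $O((m+n)\Lambda)$.

For $D\ge2$, we use Chazelle's hierarchical cutting theorem [11]; see also [13, Lemma 2.2]. There is a constant $\varrho>1$ with the following property. Given $n$ hyperplanes and $1\le r\le n$, one can construct, in $O(nr^{D-1})$ operations, subdivisions $\Xi_0=\{\mathbb R^D\},\Xi_1,\dots,\Xi_{\lceil\log_\varrho r\rceil}$ such that:

* $\Xi_i$ has $O(\varrho^{iD})$ simplices, possibly unbounded;
* the interior of each is crossed by at most $n\varrho^{-i}$ hyperplanes, which are listed;
* each simplex above the last level is the union of $O(1)$ simplices of the next level.

As usual, repeated or degenerate hyperplanes are handled by symbolic perturbation.

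Pass each point down the hierarchy. For a simplex $Q\in\Xi_i$, consider its $m_Q$ points and the functions whose zero sets cross its parent but not $Q$. Each such function has constant sign on each relatively open face of $Q$, so these pairs form $O(1)$ blocks. Constant functions are dealt with separately at the outset.

By Hölder's inequality, $\sum_Qm_Q^\gamma\le Cm^\gamma\varrho^{iD(1-\gamma)}=Cm^\gamma\varrho^{i\gamma}$. The weight and work over all levels are therefore at most

$$
C\Lambda\big((mn)^\gamma+m+nr^{D-1}\big). \tag{A.1}
$$

The pairs that remain consist of a point and a function whose zero set crosses its final simplex. For $r=n$, there are at most $m$ of these, and they can be taken singly. This gives a complete partition with the bound

$$
C\Lambda\big((mn)^\gamma+m+n^D\big). \tag{A.2}
$$

The roles of points and functions can be exchanged. Group the functions by the position and sign of their first nonzero coefficient, and normalize it to $\pm1$. The other $D$ coefficients form a point, on which evaluation at an original point is an affine function. Hence (A.2) also holds with $m$ and $n$ interchanged. This proves the lemma if $m\ge n^D$ or $n\ge m^D$.

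Otherwise, take $r=(m^D/n)^{1/(D^2-1)}$. Then

$$
1\le r\le n,\qquad nr^{D-1}=(mn)^\gamma,\qquad(m/r^D)^D=n/r .
$$

Divide the points in the final simplices into $O(r^D)$ groups, each within one simplex and of size at most $\lceil m/r^D\rceil$. Each group has at most $n/r$ remaining functions. By the interchanged form of (A.2), it costs $O(\Lambda n/r)$. The total is $O(\Lambda(mn)^\gamma)$, which together with (A.1) proves the lemma. ∎

## Appendix B

For Lemma 5(*a*), let $n=2q^3$. Take the integer points $(\mu,\nu)$ and the lines $\nu=\alpha\mu+\beta$, with integers $1\le\mu,\alpha\le q$ and $1\le\nu,\beta\le2q^2$. Each line with $\beta\le q^2$ contains $q$ of the points, so there are at least $q^4$ incidences. Put

$$
\xi=(\mu/(8q),0,\dots,0),\qquad\zeta=2\delta\nu,\qquad\delta=1/(128dq^2).
$$

The lines give admissible functions $h_j$, whose values at the points are integer multiples of $2\delta$. Displace each point independently and uniformly in a ball of radius $\delta/4$. Since $|\nabla h_j|\le2$, the incidences with the strips are exactly the original incidences with the lines. The distances to the boundaries of the strips are at least $\delta/4\ge\rho$.

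For (*b*), choose the points and the parameters $(a_j,b_j)$ independently and uniformly in their cubes, and take $\delta=c_2n^{-2/d}$. Each strip contains each point with probability $4\delta$. By Chernoff's bound, there are at least $2\delta n^2$ incidences, with probability tending to one. The separation from the boundaries fails with probability $O(n^2\rho)=o(1)$.

For $d$ points of $\mathbb R^{d-1}$, consider the determinant of their coordinates with a column of ones appended. Let $l=\lceil\log n\rceil$. We claim that, with probability tending to one, every $d+l$ configuration points include $d$ whose determinant has modulus at least $c_1/n$.

If a set of $d+l$ points fails, select $d$ of them with the largest modulus, which is almost surely nonzero. By Cramer's rule, the other $l$ points have barycentric coordinates in $[-1,1]$. They thus lie in a set of volume at most $2^{d-1}c_1/n$ determined by the selected points. For small $c_1$, this set has probability at most $1/n$. The total failure probability is at most

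$$
n^d\binom nl n^{-l}\le n^d/l!\longrightarrow0 .
$$

The same statement holds for the parameters.

Suppose that $d+l$ points were all incident to $d+l$ strips. Select $d$ of each as in the claim. Since $h_j(\bar x_i)=(\xi_i,\zeta_i,1)\cdot(-a_j,1,-b_j)$,

$$
c_1^2n^{-2}\le|\det(h_j(\bar x_i))|\le d!\,\delta^d=d!\,c_2^dn^{-2},
$$

which is false for small $c_2$. Every block $I\times J$ of incidences therefore has $|I||J|\le(d+l)(|I|+|J|)$.

Now take any $m$ points and $m$ strips. Apply Lemma 2 first to the functions $h_j-\delta$ and then to $h_j+\delta$. This partitions their incidences into blocks of total weight $O(m^{2-2/d}\log^2n)$. Their number is consequently $O(m^{2-2/d}\log^3n)$.

It remains to verify the condition on hyperplanes, for both constructions. Within the cube, the $\rho$-neighbourhood of any hyperplane lies in one of $O(\rho^{-d})$ fixed slabs of width $4\rho$. Each point falls in a given slab independently, with probability $O(\rho/\delta)\le n^{-2}$. The probability that some slab contains $3d+1$ points is therefore at most

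$$
Cn^{3d}\cdot n^{3d+1}\cdot n^{-2(3d+1)}=C/n .
$$

For large $n$, all the required properties thus hold simultaneously with positive probability. ∎
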